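# Density estimation from $n^{2/d+o(1)}$ adjacency lists of a sparse unweighted k-nearest neighbor graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ points from an unknown positive $C^2$ density on an unknown compact, connected $C^2$ domain in $\mathbb R^d$, where $d\ge2$ is fixed and known. Suppose that the only access to the data is to name a point and receive the unordered list of its $k$ nearest neighbors. We determine how many lists must be read to estimate the density up to a similarity transformation. For $(\log n)^{20d}\le k\le n^{o(1)}$ the answer is $n^{2/d+o(1)}$. The upper bound is attained by a crawler that starts at one interior vertex and only follows edges. The lower bound holds for all adaptive algorithms, even if the domain is known. Thus for $d\ge3$ a polynomially small fraction of a sparse graph reveals the whole distribution, while in the plane $n^{1-o(1)}$ lists are needed.

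## 1 Introduction

**The question.** Von Luxburg and Alamgir (2013) asked whether a density can be estimated from the unweighted $k$-nearest neighbor (kNN) graph of a sample. They observed that local information cannot suffice, and proposed to estimate the gradient from link counts and integrate it along one shortest path. Their analysis needs $k^{d+2}\gg n^2\log^dn$, and the version that is computable from the graph was left as a conjecture. They closed by asking about sparse graphs and about lower bounds.

Their construction raises a sharper question. A single neighborhood is too little, and a shortest path in a sparse graph has only about $n^{1/d}$ vertices. *How much of the graph does one have to read?*

**Why does it matter?** Neighbor graphs are often available only one list at a time, for example as pages of related items. For such data it is not enough to know that the full adjacency matrix determines the density. The answer also shows where the information sits, and it limits every method that inspects only part of the graph.

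**What is known?** Terada and von Luxburg (2014) build an embedding method on the approach above. Hashimoto et al. (2015) recover the density from the stationary distribution of the random walk, for the same range of $k$ and under an equicontinuity assumption. Arias-Castro (2017) obtains consistent embeddings for $k\gg\sqrt{n\log n}$ when local distance comparisons are given as well. These results take the whole graph as input and need $k$ to be polynomial in $n$. Dani et al. (2022) and Huang et al. (2024) reconstruct random geometric graphs, in which the connection rule supplies a common unit of length. A kNN graph has no such unit. Fichtenberger and Rohde (2018) study the query complexity of a different task, testing whether a graph on given points is their kNN graph. We are not aware of earlier query bounds for our problem.

**Where is the difficulty?** The density affects a link count by a relative amount of about $n^{-1/d}$, far below the sampling noise. A crawler steers by the same noise that it measures, so its measurements can have a bias much larger than the signal. It must also keep its bearings across the whole domain while seeing only a thin part of it.

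**Our results.** We work with smooth positive densities on smooth compact connected domains, in dimension $d\ge2$.

- If $(\log n)^{20d}\le k\le n^{o(1)}$, a crawler can recover the density up to similarity, with $L^1$ error $O(1/\sqrt{\log n})$, from $n^{2/d+o(1)}$ lists (Theorem 6).
- For every $k$, no algorithm can do so consistently from $o\big(n^{2/d}/(k+\log n)^{10}\big)$ lists (Theorem 7).

In particular, polylogarithmic degree suffices for density estimation. The cost is essentially the square of the cost of reading one path.

## 2 Notation and assumptions

**Space and density.** Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded connected open set with $C^2$ boundary. The *depth* of a point of $\mathcal X$ is its distance to $\partial\mathcal X$, and $\mathcal X_\varepsilon$ is the set of points of depth at least $\varepsilon$. The density $p$ vanishes outside $\mathcal X$. On $\mathcal X$ it agrees with a positive function $\bar p\in C^2(\mathbb R^d)$, which we take to be constant outside a compact set. The unit ball has volume $\eta_d$.

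The graph is invariant under similarities. For $x\in\mathcal X$ and an orthogonal matrix $Q$ we therefore consider
$$p_{x,Q}(y)=p\big(x+p(x)^{-1/d}Qy\big)/p(x).$$
This is the similar copy of $p$ in which $x$ is the origin and has density one.

**Graph and queries.** The vertices are i.i.d. points $X_1,\dots,X_n$ from $p$, known to the algorithm only by their labels. We write $\mathrm{Out}(v)$ for the set of the $k$ nearest neighbors of $v$, $R_v$ for the distance to the farthest of them, and $\mathrm{In}(v)=\{u:v\in\mathrm{Out}(u)\}$. A *query* at $v$ returns the labels in $\mathrm{Out}(v)$. A *crawler* queries only its starting vertices and vertices that it has seen in an answer. Algorithms know $n$, $k$ and $d$.

**Scales.** Put
$$L=\lceil\log n\rceil,\quad N=(n\eta_d/k)^{1/d},\quad \phi=\tfrac1d\log\bar p,\quad \rho=e^{-\phi}/N,\quad g=\rho\nabla\phi .$$
Thus $\rho(x)$ is the typical kNN radius at $x$, and $g=O(1/N)$ is the gradient of $\phi$ per hop. In Sections 4 and 5 we assume
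$$(\log n)^{20d}\le k\le n^{o(1)}\tag{1}$$
and use
$$\zeta=\sqrt{L/k}\le L^{-9d},\qquad \delta=L^{-9},\qquad s_*=N/L^5 .$$
Throughout, $n$ is large. Constants in error bounds may depend on $d,\mathcal X,\bar p$. Constants used by the algorithm depend only on $d$.

## 3 Warmup: why the exponent is $2/d$

This section is informal, and the proofs do not rely on it.

A link count contains a signal of order $1/N$ and noise of order $n^{-o(1)}$. So one expects to need about $N^2=n^{2/d+o(1)}$ independent counts. Large-scale geometry offers no way around this. An inversion of space changes the density, but it maps small balls to small balls and displaces their centers only by a fraction $1/N$ of the radius.

To get by with $N^2$ counts, we must remove their bias. We send a small probe straight into unexplored territory and let it measure *across* its direction of travel. With a little added randomness, the probe soon forgets any asymmetry between its left and right. What remains is due to the density.

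Travel fits the same budget. A crawler can straighten a path of length $s$ by sweeping a surface between the path and its chord. This surface has about $s^2$ vertices in every dimension.

## 4 Estimates in a space without boundary

In this section the vertices form a Poisson process $\Pi$ of intensity $n\bar p$ on $\mathbb R^d$, with independent uniform labels in $[0,1]$. Our procedures use labels only through their order. We return to the actual sample in Section 5.

### 4.1 Links and flat charts

*Local units* at $x_0$ are the coordinates $y=(x-x_0)/\rho(x_0)$. Let $\lambda$ be Lebesgue measure divided by $\eta_d$. For $|y|\le N$, the intensity of $\Pi$ in local units is
$$\nu(dy)=k\big(1+d\langle g(x_0),y\rangle+O(|y|^2/N^2)\big)\lambda(dy).\tag2$$
Let $\mu$ give mass $1/k$ to each vertex, and put $W=\mu-\lambda$. Call a configuration *good* if, in local units at every $x_0$ with $|x_0|\le n$,
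$$|W(S)|\le C_0\big(\zeta\sqrt{\lambda(S)}+\zeta^2\big)\tag3$$
for every $S\subset B(0,L^3)$ of diameter at most 10 that is a Boolean combination of at most $10d$ balls and half-spaces. Otherwise call it *bad*.

**Lemma 1 (Good configurations)** *For a suitable $C_0$, the process $\Pi$ is good with probability at least $1-n^{-2d-8}$, also after any $2d+1$ fixed points have been added.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (see Chaudhuri and Dasgupta, 2010). For $m$ i.i.d. points and a class of VC dimension $V$, it says that with probability $1-\epsilon$ the count of every set differs from its mean $\bar m$ by $O(\sqrt{\bar m\ell}+\ell)$, where $\ell=V\log(2m)+\log(8/\epsilon)$.

Apply it to the points in $B(0,2n)$, conditionally on their number, and use a Chernoff bound for that number. Added points contribute $O(1/k)$ to $W$, and the variation of $\bar p$ contributes $O(L^3/N)$. Both are $o(\zeta^2)$ by (1). ∎

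Geometric statements below refer to good configurations. On bad ones, a procedure that fails or runs too long returns a default value. Inequality (3) has three immediate consequences.

- We have $R_v=(1+O(\zeta))\rho(v)$.
- A ball $S$ of radius between $L^{-10}$ and $1$ in local units has $\mu(S)=(1+O(L^{-4d}))\lambda(S)$.
- For $v\in\mathrm{Out}(u)$ we have $|\mathrm{Out}(u)\cap\mathrm{Out}(v)|/k=\Psi(|u-v|/\rho(u))+O(\zeta)$, where $\Psi(s)=\lambda(B(0,1)\cap B(se_1,1))$.

Following von Luxburg and Alamgir (2013) and Dani et al. (2022), we measure short distances by common neighbors. A *link* is a pair of mutual neighbors, and its length is
$$\ell(u,v)=\Psi^{-1}\big(|\mathrm{Out}(u)\cap\mathrm{Out}(v)|/k\big)+L^{-10}.$$
Since $\Psi'$ is bounded away from zero on $[0,3/2]$, we have $0\le \ell(u,v)-|u-v|/\rho(u)\le2L^{-10}$. From now on paths consist of links, and their length is the sum of the link lengths.

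Call a coordinate system on a ball *flat* if, in these coordinates and away from the rim of the ball:

- **(F1)** every path from $u$ to $v$ has length at least $(1-\delta/2)|u-v|$;
- **(F2)** some path from $u$ to $v$ has length at most $|u-v|+\frac\delta2\max(1,|u-v|)$;
- **(F3)** every point is within $\delta$ of a vertex.

Local units are flat on $|y|=O(N/L^{10})$, because $\rho$ varies there by a factor $1+O(L^{-10})$. For (F2), use a single link if $|u-v|\le1/2$. Otherwise use vertices close to equally spaced points of the segment, with spacing between $1/4$ and $1/2$.

For larger balls we correct the local units at $x_0$. With $g=g(x_0)$ and $y\wedge g=yg^\top-gy^\top$, put
$$\psi_{x_0}(y)=y+\langle g,y\rangle y-\tfrac12|y|^2g .$$
If $x$ has local coordinates $y=O(s_*)$, then
$$D\psi_{x_0}(y)=(1+\langle g,y\rangle)I+y\wedge g=\frac{\rho(x_0)}{\rho(x)}\exp(y\wedge g)+O(L^{-10}).\tag4$$
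The matrix $\exp(y\wedge g)$ is orthogonal, so the same argument shows that $\psi_{x_0}$ is flat on $|y|=O(s_*)$. The charts are used only in the analysis.

### 4.2 Moving without coordinates

Fix a flat chart and identify vertices with their coordinates. A *station* of size $t\ge1/2$ consists of a base vertex $x$, tips $x^{\pm1},\dots,x^{\pm d}$, and a path of length at most $2t$ from the base to each tip. Its *frame* $Q$ is the orthogonal matrix obtained by applying Gram–Schmidt to the vectors $x^i-x^{-i}$. We require
$$|x^{\pm i}-(x\pm tQe_i)|\le t/L .$$
Nearly orthogonal landmarks also appear in Huang et al. (2024).

**Proposition 2 (Navigation)** *There are deterministic crawlers with the following properties. All constants depend only on $d$.*

1. **Shorten** *takes a path of length $s$ from $u$ to $v$ and returns one of length at most $|u-v|+\delta\max(1,|u-v|)$.*
2. **Build** *returns a station of a given size $t$ with a given base.*

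*Given a station with base $x$, frame $Q$ and size $t$:*

3. **Read** *takes a path of length at most $100t$ from $x$ to $y$ and returns $Q^\top(y-x)+O(\delta t)$.*
4. **Aim** *takes a vector $w$ with $|w|\le10t$ and returns a shortened path to a vertex at $x+Qw+O(\delta t)$.*
5. **Move** *takes $|w|\le5t$ and a size $t'\in[t/4,4t]$ with $t'\ge1/2$. It returns a station of size $t'$ with base $x+Qw+O(\delta t)$ and frame $Q+O(\delta)$. The new base may instead be prescribed, by a path of length at most $4t$.*

*The tips of the returned stations have error $O(\delta t)$. Let $r=\max(1,s)$ in item 1 and $r=\max(1,t)$ otherwise. Each procedure makes at most $n^{o(1)}r^2$ queries, all within distance $O(r)$ of its start. The chart is assumed to contain this ball.*

*Proof.* By (F1), Shorten measures $|u-v|$ with error at most $\delta\max(1,|u-v|)$. Read applies it to all pairs among $y$, the base and the tips. The vector $Q^\top(y-x)$ is a well-conditioned smooth function of the squared distances, so Read has error at most $C_1\delta t$.

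Move aims at $w$ and at $w\pm t'e_i$, and shortens the connecting paths. For a prescribed base it first obtains $w$ from Read.

We define the other three procedures by joint recursion. For Shorten we prove the stronger guarantee in which $\delta$ is replaced by
$$\epsilon(s)=\delta/2+L^{-13}\log\max(1,s)\le\delta .$$

*Small sizes.* For $s\le L^{11}$, Shorten is Dijkstra's algorithm, and (F2) applies. For $t\le L^{10}$, Build and Aim search all vertices within path length $20t$. Build takes the tips whose measured distances, to each other and to the base, best fit the ideal ones. Aim takes the vertex with the best reading. Both succeed by (F3). Each of these cases costs at most $T_0=kL^{12d}$ queries.

*Aim for $t>L^{10}$.* Let $c>0$ be a small constant. Start with $y=x$, and let $D$ be the distance between $w$ and the reading of $y$. While $D>8\sqrt d\,C_1\delta t/c$, build a station of size $cD$ at $y$, read its tips from the original station, and replace $y$ by the best tip. Shorten the path to $y$ after each round.

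One of the $2d$ axis directions has inner product at least $1/\sqrt d$ with the direction to the target. The corresponding tip is closer to the target by at least $cD/(2\sqrt d)$. Allowing for reading errors, $D$ shrinks by the factor $1-c/(4\sqrt d)$. So there are $O(\log L)$ rounds.

*Build for $t>L^{10}$.* Build a station of size $t/10$ and aim at $\pm te_i$.

*Shorten for $s>L^{11}$.* Put $t=s/L$ and cut the path at $u=u_0,\dots,u_L=v$ into pieces of length at most $t+2$. Build a station of size $t$ at $u_0$, with frame $Q$, and move it to $u_1,u_2,\dots$ in turn. The frame drifts by $O(L\delta)$. Summing the readings therefore gives vectors
$$w_i=Q^\top(u_i-u)+O(L^2\delta t).$$
For $0<i<L$, move the station at $u_i$ a further $L$ times, each time by $(\frac iLw_L-w_i)/L$. Call its successive bases $u_{i0},\dots,u_{iL}$, and set $u_{0j}=u$ and $u_{Lj}=v$. Then
$$u_{ij}=\Big(1-\frac jL\Big)u_i+\frac jL\Big(u+\frac iL(v-u)\Big)+O(L^2\delta t).\tag5$$
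Adjacent points of this grid are at distance at most $2.5t$.

We connect the rows one after another. If three sides of a grid square have paths of length at most $3t$, shortening their concatenation gives such a path for the fourth side. The row $j=L$ yields a path $P'$ from $u$ to $v$.

Suppose that $|u-v|\ge s/4$. By (5), the chords of the last row have length at least 1 and make an angle $O(L^2\delta)$ with $v-u$. Their total length is thus at most $(1+O(L^4\delta^2))|u-v|$. This is the quadratic gain familiar from Jones (1990). Since $L^4\delta^2=L^{-14}$,
$$\ell(P')\le(1+\epsilon(9t))(1+O(L^{-14}))|u-v|\le(1+\epsilon(s))|u-v| .$$
If $|u-v|<s/4$, then (5) gives $\ell(P')\le s/3$. So we return $P'$ when $\ell(P')>s/3$, and otherwise shorten $P'$ again.

*Termination and cost.* Give Shorten the rank $s$, and give Aim and Build the rank $300t$. Every recursive call at least halves the rank, and it starts within distance $O(\text{rank})$ of its parent. This justifies the induction and the bound on the explored radius.

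Fix $\beta\in(2,3)$ and put $T(t)=(\log L)^2T_0(2t)^\beta$. We claim that Shorten costs at most $T_0\max(1,s)^\beta$, Build at most $T(t)$, and Aim at most $T(t)/(4d)$. Inductively, Aim costs at most
$$\sum_{j\ge0}T\Big(10ct\big(1-\tfrac c{4\sqrt d}\big)^j\Big)+O(\log L)\,T_0t^\beta\le\big(4000\sqrt d\,c+o(1)\big)T(t),$$
which suffices for small $c$. Build costs at most $\frac32T(t/10)$. Shorten costs at most
$$O(L^2)\,T(s/L)+T_0(s/3)^\beta\le T_0s^\beta .$$
The procedures do not depend on $\beta$, and $T_0=n^{o(1)}$. Since $\beta>2$ was arbitrary, the bound follows. ∎

### 4.3 An almost unbiased link difference

We measure the gradient with the two-step path counts of von Luxburg and Alamgir (2013), in the antisymmetric form
$$Y(a,b)=\frac{|\mathrm{Out}(a)\cap\mathrm{In}(b)|-|\mathrm{Out}(b)\cap\mathrm{In}(a)|}{k}.$$
Evaluating $Y$ takes at most $2k+2$ queries. In local units, write $B_z=B(z,1)$, $\Gamma_a=\partial B_a\cap B_b$ and $\Gamma_b=\partial B_b\cap B_a$. Define the bounded function
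$$h_{ab}=\frac1{d\eta_d}\Big(\int_{\Gamma_a}(1_{B_z}-1_{B_a})\,dS(z)-\int_{\Gamma_b}(1_{B_z}-1_{B_b})\,dS(z)\Big).$$
With $s=|a-b|$, the divergence theorem on the two caps gives
$$\int h_{ab}\,d\lambda=0,\qquad \int y\,h_{ab}(y)\,\lambda(dy)=\frac{2\eta_{d-1}}{d\eta_d}\Big(1-\frac{s^2}4\Big)^{\frac{d-1}2}\frac{b-a}s .\tag6$$

**Lemma 3 (Linearization)** *In a good configuration, let $a,b\in B(0,L^3/2)$ be vertices with $1/2\le|a-b|\le3/2$. Then $Y(a,b)=\mu(h_{ab})+O(\zeta^{1+1/(2d)})$ and $Y(a,b)=O(\zeta)$.*

*Proof.* Put $f(z)=-W(B_z)/d$. By (3),
$$f(z)=O(\zeta),\qquad f(z)-f(z')=O\big(\zeta\sqrt{|z-z'|}+\zeta^2\big).$$
For a vertex $z$ we have $\mu(B(z,R_z))=1+1/k$. Applying (3) to the shell between the radii 1 and $R_z$ gives $R_z=1+f(z)+O(\zeta^{3/2})$.

Apart from $a$ and $b$, the set $\mathrm{Out}(a)\cap\mathrm{In}(b)$ consists of the vertices $z$ with $|z-a|\le R_a$ and $|z-b|\le R_z$. It differs from $B_a\cap B_b$ by a layer of signed thickness $R_a-1$ along $\Gamma_a$ and a layer of signed thickness $R_z-1$ along $\Gamma_b$. The region within $O(\zeta)$ of both spheres has mass $O(\zeta^2)$ and can be ignored.

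Cut each layer by $O(\theta^{1-d})$ polyhedral cones of angular diameter $\theta=\zeta^{1/d}$. In each cone the thickness is constant up to $O(\zeta\sqrt\theta)$. So the layer is sandwiched between shell pieces of volume $O(\zeta\theta^{d-1})$, to which (3) applies. The total error is
$$O\big(\zeta\sqrt\theta+\zeta^{3/2}\theta^{(1-d)/2}+\zeta^2\theta^{1-d}\big)=O(\zeta^{1+1/(2d)}).$$
Up to this error,
$$\frac{|\mathrm{Out}(a)\cap\mathrm{In}(b)|}k=\mu(B_a\cap B_b)+\frac1{\eta_d}\int_{\Gamma_a}f(a)\,dS+\frac1{\eta_d}\int_{\Gamma_b}f(z)\,dS(z).$$
Subtracting the same formula with $a$ and $b$ exchanged leaves $W(h_{ab})$. This equals $\mu(h_{ab})$ by (6), and it is $O(\zeta)$. ∎

The error term is still far larger than $1/N$. It will cancel by symmetry.

**The probe.** We use stations of size $1/2$ with shortest connecting paths, so that a station is just a tuple of vertices. Let $z^*$ be the station $z$ with the tips $x^1$ and $x^{-1}$ exchanged. Put $\tau=L^{-5}$. One *step* does the following.

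1. With probability $1/2$, exchange these two tips.
2. Make $H$ moves by $e_2$.
3. For each $w\in\{0,\pm e_1/2,\dots,\pm e_d/2\}$, independently choose a uniform vertex among those within path length 2 of the base whose reading is within $\tau$ of $w$. These vertices form the new station.
4. If the tips were exchanged at the beginning, exchange them again.

To fix $H$, choose a constant $\kappa\ge4$ with the following property: whenever a single move, item 3, or the evaluation of $Y(x^{-1},x^1)$ queries a vertex $v$, the ball $B(v,R_v)$ lies within $\kappa$ of the current base. Set $H=\lceil10\kappa\rceil$.

A *probe* makes $m=L^2$ steps and returns $Y=Y(x^{-1},x^1)$ at its last station. Suppose that it starts with base $x$ and frame $Q$, and use local units at $x$. Each step changes the frame by $O(\tau)$. After $j\le m$ steps the frame is therefore $Q+O(L^{-3})$, and the base is $x+jHQe_2+O(1/L)$. We call the second half of the track, $x+[mH/2,mH]\,Qe_2$, the *runway*.

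The *history* of a crawler consists of its coin tosses and of the labels and positions of all vertices seen so far. Its *explored region* is the union of the balls $B(v,R_v)$ over the queried vertices. Each query grows a ball around a known point until it contains $k$ other points. Hence, given the history, $\Pi$ is still a Poisson process with its original intensity outside the explored region.

**Proposition 4 (Mean of a probe)** *Suppose that the history $\mathcal H$ at the launch satisfies $P(\mathrm{bad}\mid\mathcal H)\le n^{-4}$, and that the explored region is at distance more than $H$ from the runway. Then*
$$E[Y1_{\rm good}\mid\mathcal H]=\gamma_d\langle g(x),Qe_1\rangle+O\Big(\frac1{NL}\Big),\qquad\gamma_d=\frac{2\eta_{d-1}}{\eta_d}\Big(\frac34\Big)^{\frac{d-1}2}.$$

*Proof. Ideal steps.* For a fixed good configuration, let $\mathsf P$ be the transition matrix of one step. Consider a station with base $x'$ and frame $Q'$. The candidate set for $w$ is sandwiched between the vertex sets of the two balls
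$$B\big(x'+Q'(He_2+w),\ \tau\mp C\delta\big).$$
The numbers of vertices in these balls have ratio $1-O(L^{-4})$. Let $\mathsf P_0$ be the *ideal step*, which chooses uniformly from the smaller balls. With $\epsilon=L^{-3}$ we can write
$$\mathsf P=(1-\epsilon)\mathsf P_0+\epsilon\mathsf P_1,$$
where $\mathsf P_1$ is a transition matrix supported on transitions of $\mathsf P$. This is the splitting device of Nummelin (1978). We decompose according to the last ideal step. With $i_0=\lceil3m/4\rceil$,
$$\mathsf P^m=\sum_{i=i_0}^m(1-\epsilon)\epsilon^{m-i}\,\mathsf P^{i-1}\mathsf P_0\mathsf P_1^{m-i}+\epsilon^{m-i_0+1}\,\mathsf P^{i_0-1}\mathsf P_1^{m-i_0+1}.\tag7$$
The last term contributes less than $n^{-2}$ to the mean.

*Reflection.* Fix $i\ge i_0$ and condition on the history after $i-1$ actual steps. We may assume that this history is compatible with a good configuration. Let $x',Q'$ be the current base and frame. Let $A$ be the $(\kappa+1)$-neighborhood of the segment $x'+[H,(m-i+1)H]\,Q'e_2$. By the hypothesis and the choice of $H$, the set $A$ is unexplored.

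The set $A$ is invariant under the reflection $\sigma$ in the hyperplane through $x'$ orthogonal to $Q'e_1$. Let $\Pi^\sigma$ be the configuration obtained by reflecting the points in $A$ and keeping their labels. The reflection moves these points by $O(1)$, so it changes the intensity by a factor $1+O(1/N)$. Moreover, $\nu(A)=O(kL^2)$. The Hellinger bound for Poisson processes gives
$$\mathrm{TV}(\Pi,\Pi^\sigma)\le\Big(\int_A\big(\sqrt{d\nu}-\sqrt{d\nu^\sigma}\big)^2\Big)^{1/2}=O(L\sqrt k/N).$$

For good $\Pi$, let $F(\Pi)$ be the mean of $Y$ when the probe continues according to $\mathsf P_0\mathsf P_1^{m-i}$. For bad $\Pi$, put $F(\Pi)=0$. We claim that $F(\Pi^\sigma)=-F(\Pi)$ whenever both configurations are good. Regard stations as tuples of labels.

- In step $i$, the reflection exchanges the balls for the tips $\pm1$ and preserves the other balls. So $z$ has the same probability in $\Pi$ as $z^*$ has in $\Pi^\sigma$.
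- Every list consulted later comes from a ball inside $A$, and so is the same in both configurations. By items 1 and 4 of a step, $\mathsf P^{\Pi^\sigma}(z^*,z'^*)=\mathsf P^\Pi(z,z')$.
- If $z$ has frame $Q''$ in $\Pi$, then $z^*$ has frame $(D\sigma)\,Q''\,\mathrm{diag}(-1,1,\dots,1)$ in $\Pi^\sigma$. So the same identity holds for $\mathsf P_0$, and hence for $\mathsf P_1$.

Since $Y$ changes sign under $z\mapsto z^*$, the claim follows. Writing
$$2F(\Pi)=\big(F(\Pi)+F(\Pi^\sigma)\big)+\big(F(\Pi)-F(\Pi^\sigma)\big),$$
we obtain, under the present conditioning,
$$|EF|\le\|F\|_\infty\big(2\,\mathrm{TV}(\Pi,\Pi^\sigma)+P(\mathrm{bad})\big).\tag8$$
By Lemma 3, $\|F\|_\infty=O(\zeta)$. After averaging over the first $i-1$ steps, the right side of (8) is $O(L^{3/2}/N)$. The terms of (7) with $i<m$ have total weight at most $\epsilon$, so they contribute $O(L^{-3/2}/N)$.

*The term $i=m$.* Let $a,b$ be the final tips $x^{-1},x^1$. The remainder $Y-\mu(h_{ab})$ has the same symmetry as $Y$. By (8) and Lemma 3, it contributes $O(\zeta^{1/(2d)}L^{3/2}/N)=O(L^{-3}/N)$.

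It remains to compute the mean of $\mu(h_{ab})$. By Cauchy–Schwarz, dropping the indicator of the good event costs $O(n^{-2})$. The ideal balls are nonempty except with superpolynomially small probability, which we absorb in the same error. The points $a,b$ are then independent of each other and of the remaining points. Their laws $\nu_-,\nu_+$ are the normalized restrictions of $\nu$ to their balls, and the remaining points have mean measure $\nu-\nu_--\nu_+$. Thus
$$E\mu(h_{ab})=\tfrac1kE\,\nu(h_{ab})+\tfrac1kE\big[h_{ab}(a)+h_{ab}(b)-\nu_-(h_{ab})-\nu_+(h_{ab})\big]+O(n^{-2}).$$
If $\nu_\pm$ were uniform, the second expectation would vanish by reflection. So the second term is $O(1/(kN))$. Finally $b-a=Qe_1+O(L^{-3})$, and (2) and (6) show that the first term is $\gamma_d\langle g(x),Qe_1\rangle+O(L^{-3}/N)$. ∎

### 4.4 Combining the probes to estimate the gradient

**Theorem 5 (Gradient estimate)** *Assume (1). There is a randomized crawler with the following property, with probability $1-O(n^{-3})$. Started from any station of size $1/2$, with frame $Q$ and base $x$ within distance 1 of $\mathcal X$, it returns*
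$$\hat g=Q^\top g(x)+O\big(1/(NL)\big).$$
*It makes $n^{2/d+o(1)}$ queries, all within $\min\{n^{2/d^2+o(1)},N/L^{10}\}$ of $x$ in local units.*

*Proof.* It suffices to estimate the first coordinate. The others follow from separate runs with renumbered tips, which permutes the frame up to an error $O(1/L)$.

*The procedure.* Put $t_j=\frac12(2+1/L)^j$ and $a_j=2HL^2t_j$, so that $a_0=mH$. Let $J$ be minimal with $M:=2^{dJ}\ge N^2L^5/k$. Enlarge the station in place to size $t_J$. This is the root of a tree of height $J$.

A node of height $j\ge1$ has one child for each sign vector $\xi\in\{\pm1\}^d$. To create the child, move a copy of the node's station by $a_j\xi$. Do so one coordinate at a time, *beginning with the second*, in moves of length $t_j$. Then shrink the station to size $t_{j-1}$. When the tree is complete, launch a probe from each of the $M$ leaves in turn. Return the average of their outputs divided by $\gamma_d$.

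Since $J=O(L)$, we have $t_j=O(2^j)$. The explored radius is therefore $O(a_J)=O(L^2M^{1/d})$, which satisfies both stated bounds by (1). In particular, local units at $x$ are flat on the explored region. By Proposition 2 and $d\ge2$, the number of queries is
$$n^{o(1)}\sum_{j=0}^J2^{d(J-j)}4^j=n^{2/d+o(1)}.$$
A branch has $O(L^3)$ moves, so all frames in the tree equal $Q+O(L^{-6})$.

*The runways are unexplored.* First pretend that all displacements are exact. We have
$$a_0+\dots+a_{j-1}\le a_j-a_j/(L+1).$$
So everything that happens from a child of a node of height $j$ onwards stays, in each coordinate, at least $a_j/(L+1)$ away from that node, on the side of the child. Subtrees of different children are therefore at least this far apart.

A point on a route from the node to a child shares its first coordinate with the node or its second coordinate with the child. Apply the preceding bound at heights $j$ and $j-1$. It shows that such a point is at least $a_j/(4L)$ away from every runway below the node. For $j=1$, use here that the second coordinate of a runway differs from that of its leaf by at least $a_0/2$.

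Now take a runway, and any point on a route or on the track of another probe. The initial enlargement counts as part of the routes from the root. Let $j$ be the height of the lowest node from which both descend. With exact displacements, their distance would be at least $a_j/(4L)$.

Both are reached from that node by travel of total length $O(a_j)$ with frame error $O(L^{-3})$. So their actual distance differs from the exact one by $O(a_j/L^3)$. The radius explored around the point is $O(t_j)=O(a_j/L^2)$, and also $H\le a_j/L^2$. Hence every probe satisfies the geometric hypothesis of Proposition 4.

*Concentration.* Add a fixed starting tuple to $\Pi$, and let $\mathcal H_l$ be the history of this run before the $l$-th probe. By Lemma 1 and Doob's maximal inequality, $P(\mathrm{bad}\mid\mathcal H_l)\le n^{-4}$ for all $l$, except with probability $n^{-2d-4}$.

For the analysis, clip the outputs at the bound $O(\zeta)$ of Lemma 3. This has no effect on good configurations. The vector $g$ varies by $O(L^{-10}/N)$ over the tree. By Proposition 4, all conditional means are then $\gamma_d\langle g(x),Qe_1\rangle+O(1/(NL))$. By Azuma's inequality, the average output differs from the average conditional mean by more than $1/(NL)$ with probability at most
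$$2\exp\big(-cM/(\zeta NL)^2\big)\le2e^{-cL^2}.$$
Use the same random seed for all starting tuples. By the multivariate Mecke formula (Last and Penrose, 2017), the expected number of stations at which the estimate fails is $O(n^{2d+1}n^{-2d-4})=O(n^{-3})$. ∎

## 5 The final density estimate

**Theorem 6 (Density estimate)** *Let $d\ge2$, let $\mathcal X$ and $p$ be as in Section 2, and let $(\log n)^{20d}\le k\le n^{o(1)}$. There is a randomized crawler, depending only on $n,k,d$, with the following property for large $n$, with probability at least $1-1/n$. From every starting vertex $v$ of depth at least $C/\sqrt{\log n}$, it makes $n^{2/d+o(1)}$ queries and returns a function $\hat p$ on $\mathbb R^d$ such that, for some orthogonal $Q$,*
$$\|\hat p-p_{v,Q}\|_{L^1}\le\frac C{\sqrt{\log n}},\qquad\Big|\max\hat p-\frac{\max p}{p(v)}\Big|\le\frac C{\sqrt{\log n}} .$$

*Proof.* We first take $\Pi\cap\mathcal X$ as the sample. Assume that $\Pi$ is good and that the event of Theorem 5 holds.

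*One long move.* For the moment, work in the graph of the whole process $\Pi$. We use stations of size $s_*$ and define the frame of each in the chart $\psi_x$ of its own base $x$. Move such a station by $w$, where $|w|\le s_*$. The new base $x'$ has local coordinates $y'=Qw+O(s_*L^{-5})$ at $x$. By (4), the change from the chart of $x$ to the chart of $x'$ has derivative $\exp(-y'\wedge g(x))+O(L^{-10})$ throughout the new station. With $\tilde g=Q^\top g(x)$, we obtain
$$\begin{aligned}x'&=x+e^{-\phi(x)}Qw/N+O(\delta),\\ \phi(x')&=\phi(x)+\langle\tilde g,w\rangle+O(\delta),\\ Q'&=Q\exp(-w\wedge\tilde g)+O(\delta).\end{aligned}\tag9$$
Before each such move, shrink a copy of the station in place to size $1/2$. This changes its frame by $O(L\delta)$. Theorem 5 then provides $\hat g=\tilde g+O(1/(NL))$.

*Integration.* Build a station of size $s_*$ at $v$. After a similarity, which changes constants by bounded factors, we may assume that $v=0$, that $p(0)=1$, and that the frame is $I$. The crawler keeps estimates $(\hat x,\hat\phi,\hat Q)$, initially $(0,0,I)$. It updates them by (9), with $\hat g$ in place of $\tilde g$ and without the error terms.

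The update matrices are orthogonal, so the errors of $\hat\phi$ and $\hat Q$ grow only additively, by $O(s_*/(NL)+\delta)=O(L^{-6})$ per move. Along any sequence of $O(L^5\log L)$ moves near $\mathcal X$, we therefore have
$$\hat\phi-\phi(x)=O\Big(\frac{\log L}L\Big),\quad \hat Q-Q=O\Big(\frac{\log L}L\Big),\quad\hat x-x=O\Big(\frac{\log^2L}L\Big).\tag{10}$$

*The boundary.* We now pass to the graph of $\Pi\cap\mathcal X$. Call a vertex *lopsided* if more than $k/L$ of its out-neighbors do not point back to it.

A vertex of depth at least $3\rho$ is not lopsided. Indeed, its list and those of its neighbors are the same as in $\Pi$, and its one-way edges end in a shell that contains $O(k\zeta)$ vertices.

A vertex of depth at most $\rho/L$ is lopsided. In local units the domain near it is within $O(1/N)$ of a half-space, so by (3) its kNN radius is $2^{1/d}+o(1)$. Consider a ball of small constant radius around the point at depth $(1+2^{1/d})/2$ on its normal. This ball contains $\Omega(k)$ of its out-neighbors. They have radius $1+o(1)$ and do not point back.

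Before every query of a vertex $u$, the crawler tests all vertices within ten out-edges of $u$. If one is lopsided, it abandons its current trip. This multiplies the cost by $n^{o(1)}$.

If $u$ has depth at most $2\rho$, five edges along the normal lead to a lopsided vertex, and the trip is abandoned. If $u$ has depth more than $2\rho$, its list is the same as in $\Pi$. If it has depth at least $20\rho$, the test is passed. So every trip runs exactly as it would in $\Pi$ until it is abandoned, and this can happen only within $20\rho$ of the boundary.

*Covering the domain.* Put $\Delta=L^{-1/2}$. Run breadth-first search on the grid $\Delta\mathbb Z^d$ from the origin, for at most $\Delta^{-1}\log L$ levels. Each reached node stores a station and its estimates. To try an adjacent node, move a copy of the station so that $\hat x$ travels along the grid edge. This trip takes $O(\Delta L^5)$ moves, and the node counts as reached if the trip is not abandoned. The total number of moves is polylogarithmic, and each costs $n^{2/d+o(1)}$ queries.

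By (10), every reached node is within $o(\Delta)$ of $\mathcal X$, and a trip along an edge contained in $\mathcal X_\Delta$ is never abandoned. The domain is connected and $C^2$. So for a suitable $C$, every node in $\mathcal X_{C\Delta}$ is joined to the origin by $O(1/\Delta)$ such edges, and is therefore reached.

Set $\hat p=e^{d\hat\phi}$ on the cube of side $\Delta$ around each reached node, and $\hat p=0$ elsewhere. On these cubes $\hat p=\bar p+O(\Delta)$. Their union differs from $\mathcal X$ only within $O(\Delta)$ of the boundary. Both bounds follow.

*The i.i.d. sample.* The event $|\Pi\cap\mathcal X|=n$ has probability of order $n^{-1/2}$. On this event the points in $\mathcal X$, ordered by their labels, are an i.i.d. sample from $p$. The conditional failure probability is $O(n^{-5/2})$. ∎

## 6 A matching lower bound

Fix $c\in\mathbb R^d$ with $|c|=2$. The inversion $\Phi(x)=c+3(x-c)/|x-c|^2$ maps the unit ball onto itself, and
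$$|\Phi(x)-\Phi(y)|=\frac{3\,|x-y|}{|x-c|\,|y-c|}.\tag{11}$$
It transforms the uniform density $p_0$ on the ball into $p_1(y)=\eta_d^{-1}3^d|y-c|^{-2d}$. Both densities satisfy the assumptions of Section 2.

**Theorem 7 (Lower bound)** *Let $d\ge2$, $1\le k<n$ and $K=k+L$. Consider a randomized algorithm that adaptively queries at most $q$ arbitrary vertices, receives both their Out and In lists, and outputs $f\in[0,1]$. Then*
$$|E_{p_1}f-E_{p_0}f|\le C_dK^5\sqrt q\;n^{-1/d}+1/n .$$

We interpolate between the two graphs and bound the derivative. The argument is modeled on the decision tree inequality of O'Donnell and Servedio (2007). We may fix the algorithm's coins and assume that $K^5n^{-1/d}$ is small.

**The interpolation.** Let $X_1,\dots,X_n$ be uniform on the ball. Partition the ball into the Voronoi cells of a maximal $r$-separated set, where $r=C(K/n)^{1/d}$ with $C$ large. The cells are convex, and have diameter at most $2r$ and volume $\Theta(r^d)$. Except with probability $1/n$, each contains between $k+2$ and $O(K)$ points. We condition on such an assignment of labels to cells. The points are then independent and uniform in their cells.

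Let $\omega_{ij}$ be independent Bernoulli variables with mean $u$. Let $\mathrm{Out}(i)$ consist of the $k$ labels $j\ne i$ with the smallest values of
$$D_{ij}=|X_i-X_j|\Big(\frac{|X_i-c|}{|X_j-c|}\Big)^{\omega_{ij}} .$$
For $u=0$ this graph $G$ is the kNN graph of the points $X_i$. For $u=1$ it is the kNN graph of the points $\Phi(X_i)$, by (11).

Write $i\sim j$ if the cells of $i$ and $j$ are within $18r$ of each other. The factor in $D_{ij}$ lies in $[1/3,3]$, so only the $O(K)$ labels $j\sim i$ compete for $\mathrm{Out}(i)$. For these,
$$\big|D_{ij}-|X_i-X_j|\big|\le\alpha:=500r^2 .$$

Consider a pair $e=(i,j)$ of distinct labels with $i\sim j$. Let $\mathcal A_e$ be generated by all variables except $\omega_e$ and $X_j$, together with the direction of $X_j-X_i$. Let $G^b$ be the graph obtained by setting $\omega_e=b$, and let $\pi_b$ be its conditional law given $\mathcal A_e$. Define
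$$S_e=\frac{\pi_1(G)-\pi_0(G)}{u\pi_1(G)+(1-u)\pi_0(G)} .$$
Then $ES_e=0$ and $E[fS_e]=E[f(G^1)-f(G^0)]$. Differentiating in $u$, as in Russo (1981), gives
$$\frac d{du}Ef=\sum_eE[fS_e].\tag{12}$$

**Lemma 8 (Size of one score)** *For $0<u<1$ we have $ES_e^2\le CK^3L^2r^2/(u(1-u))$.*

*Proof.* Put $y=|X_j-X_i|$, and let $\theta$ be the $k$-th smallest $D_{il}$ with $l\ne i,j$. The graphs $G^0$ and $G^1$ agree outside the event $T=\{|y-\theta|\le\alpha\}$. Hence, for every graph $\Gamma$,
$$|\pi_1(\Gamma)-\pi_0(\Gamma)|\le\max_bP(T,\,G^b=\Gamma\mid\mathcal A_e).$$
Squaring, dividing by the mixture and summing over $\Gamma$ gives
$$ES_e^2\le\frac1{u(1-u)}\sum_{b=0,1}E\big[1_T\,P(T\mid G^b,\mathcal A_e)\big].\tag{13}$$

Write $\mathrm{gap}(l;a,a')=\big||X_l-X_a|-|X_l-X_{a'}|\big|$, and call $a,a'$ the outer labels of this gap. Let the *margin* $m$ be the minimum of:

- the distance $y$;
- the distance from $X_j$ to the boundary of its cell;
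- the $O(K^2)$ gaps with $l,a,a'$ distinct, $a,a'\sim l$, $l\ne i$ and $j\in\{l,a,a'\}$.

Suppose that $T$ holds and $m\ge100\alpha$. Moving $X_j$ along its ray from $X_i$ by at most $m/4$ changes no out-list other than that of $i$. Now move it by between $m/8$ and $m/4$, inwards if $j\in\mathrm{Out}(i)$ in $G^b$ and outwards otherwise. This preserves the list of $i$ as well. The conditional density of $y$ is proportional to $y^{d-1}$, so it varies by a bounded factor over these positions. Consequently, on $T$,
$$P(T\mid G^b,\mathcal A_e)\le C\min(1,\alpha/m).\tag{14}$$

The event $T$ implies that $\mathrm{gap}(i;j,a)\le2\alpha$ for one of $O(K)$ labels $a$. We claim that for each such $a$ and all $\alpha\le\beta\le2r$,
$$P\big(\mathrm{gap}(i;j,a)\le2\alpha,\ m\le\beta\big)\le CK^2L\,\alpha\beta/r^2 .\tag{15}$$
For the first two entries of the margin, integrate over $X_a$ and then over $X_j$. This gives $O(\alpha/r)\cdot O(\beta/r)$. For a second gap, centered at $l\ne i$, there are three cases.

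1. An outer label of one gap does not occur in the other gap. Integrating over that point first gives the same bound.
2. Both gaps have the outer labels $j,a$. Given $s=|X_j-X_a|$ and these two points, $X_i$ and $X_l$ must lie in slabs around their bisector. These events are independent, with probabilities $O(\min(1,\alpha/s))$ and $O(\min(1,\beta/s))$. Since $d\ge2$, integration over $s$ gives $O(L\alpha\beta/r^2)$.
3. Both gaps involve the same three labels. Given $X_i$ and $X_l$ at distance $s$, the third point must lie in two shells of radius $s$, with thicknesses $O(\alpha)$ and $O(\beta)$. If $s\ge10\beta$, the shells meet transversally. Otherwise the first shell alone has volume $O(\alpha\beta^{d-1})$. In both situations the volume is $O(\alpha\beta r^{d-2})$.

This proves (15). Sum it over $a$ and over the $O(L)$ dyadic ranges of $m\le r$. With (14), each expectation in (13) is $O(K^3L^2\alpha^2/r^2)=O(K^3L^2r^2)$. ∎

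*Proof of Theorem 7.* The variables $\xi_l=(X_l,(\omega_{la})_a)$ are independent. For $e=(i,j)$, the score $S_e$ depends only on those indexed by
$$\mathcal D_e=\{l:\ l\sim l'\sim j\text{ for some }l'\}.$$
Answer each query by reading, one at a time, the variables within two $\sim$-steps of the queried label. Let $\chi_e$ be the indicator that some variable in $\mathcal D_e$ is read. Then $\sum_e\chi_e\le CK^2q$.

Both $\chi_e$ and $f(1-\chi_e)$ are functions of the variables outside $\mathcal D_e$. So (12) becomes
$$\frac d{du}Ef=E\Big[f\sum_e\chi_eS_e\Big].$$

Suppose that $\mathcal D_e$ and $\mathcal D_{e'}$ are disjoint. Consider the event that both are touched and $\mathcal D_e$ is touched first. This event and $S_e$ are determined by the variables outside $\mathcal D_{e'}$, while $S_{e'}$ has mean zero. The same holds with the roles exchanged. Hence $E[\chi_eS_e\chi_{e'}S_{e'}]=0$.

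Each set $\mathcal D_e$ meets $\mathcal D_{e'}$ for only $O(K^2)$ pairs $e'$, and $\chi_e$ is independent of $S_e$. By Cauchy–Schwarz and Lemma 8,
$$\Big(\frac d{du}Ef\Big)^2\le CK^2\sum_eE\chi_e\,ES_e^2\le\frac{CK^7L^2r^2q}{u(1-u)} .$$
Take square roots and integrate over $u\in(0,1)$. The theorem follows from $L\le K$ and $r\le CK^{1/2}n^{-1/d}$. ∎

## 7 Consequences

In this section $d\ge2$, the assumptions of Section 2 hold, and $k$ satisfies (1).

**The query complexity is $n^{2/d+o(1)}$.** The vertex $X_1$ is deep enough for Theorem 6 with probability tending to one. Conversely, every similar copy of $p_0$ is uniform on a ball, and $p_1$ has positive $L^1$ distance from that family. An estimate that is consistent up to similarity therefore distinguishes $p_0$ from $p_1$. By Theorem 7 it needs $\Omega(n^{2/d}/K^{10})$ queries.

**Comparing two vertices.** Run the crawler separately from $X_1$ and $X_2$, with outputs $\hat p_1$ and $\hat p_2$. By Theorem 6, the ratio $\max\hat p_2/\max\hat p_1$ estimates $p(X_1)/p(X_2)$ consistently. The two crawls do not have to meet. This ratio equals one under $p_0$ and has a continuous law under $p_1$, so Theorem 7 applies again. One density ratio thus has the same query exponent as the entire density.

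**How local is the gradient?** The quantity $N|g|=|\nabla p|/(d\,p^{1+1/d})$ is, up to the factor $1/d$, the length of the vector field that von Luxburg and Alamgir set out to estimate. By Theorem 5 and the last step of Section 5, it can be estimated consistently at an interior vertex from the ball of $n^{2/d^2+o(1)}$ hops around it.

No smaller exponent works. The quantity vanishes under $p_0$ and is bounded below under $p_1$. In the setting of Section 6, a ball of $R$ hops contains $O(KR^d)$ vertices, so Theorem 7 forces $R\ge n^{2/d^2-o(1)}$. The same bound applies to the number of rounds of any method that passes messages along the edges.

## 8 Conclusions

For smooth positive densities on smooth compact connected domains, $d\ge2$ and $(\log n)^{20d}\le k\le n^{o(1)}$, estimating the density from the unweighted kNN graph takes $n^{2/d+o(1)}$ adjacency lists. The information is present in the sparse graph, but a budget comparable to one shortest path cannot extract it, however the lists are chosen and processed.

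The result is asymptotic. We have not optimized the powers of $\log n$, and we make no claim that the crawler is practical. The lower bound covers $k\approx\log n$ and constant $k$, but the upper bound does not. We leave open whether the same exponent can be attained for such degrees, and how the query complexity depends on $k$ when $k$ is a power of $n$.
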